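# Optimal Learning in Games with Few Strategy Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

In self-play, the regret of every player can be kept bounded at all times, and a feedback delay of $D$ rounds increases the bound only linearly in $D$. Known dynamics achieve this in general-sum games by changing strategies $\Omega(T/(D+1))$ times in $T$ rounds. This study determines how many updates are needed, up to factors polynomial in $\log T$ and in the numbers of players and actions. For finite games, we give a polynomial-time dynamic with swap regret $O(D+1)$ and only $\widetilde O((T/(D+1))^{1/3})$ updates. We prove that the exponent $1/3$ is optimal for three players unless $\mathsf{PPAD}\subseteq\mathsf{FP}$, even if the players know the game. More generally, the best efficiently attainable regret with $K$ updates is $\widetilde\Theta(D+1+T/K^3)$. In two-player and polymatrix games, polylogarithmically many updates suffice. In smooth convex games, the optimal regret is $\widetilde\Theta(D+1+T/K^2)$, with an unconditional lower bound. In generic finite games, each player uses only its own utility vectors. In the remaining cases, the players also observe each other's strategies.

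## 1 INTRODUCTION

Regret minimization is the standard way for players to reach an equilibrium without knowing the game. If every player has small swap regret, then the average play is an approximate correlated equilibrium (Hart and Mas-Colell, 2000). Optimistic algorithms make this convergence fast. They have constant regret in two-player zero-sum games (Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015) and logarithmic swap regret in general-sum games (Anagnostides et al., 2022a). Constant external regret is now known in all finite games (Liu et al., 2026; Abbadi et al., 2026; Soleymani and Piliouras, 2026).

Fujimoto et al. (2025) studied such guarantees when feedback arrives $D$ rounds late, and Zhuang et al. (2026) showed that the optimal regret is $\widetilde\Theta(D+1)$. The latter work also considered a second resource, the number of strategy updates. By holding each strategy for $D+1$ rounds, it obtained the optimal regret with $\Theta(T/(D+1))$ updates. Holding strategies longer gives regret of order $T/K$ with $K$ updates.

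This leaves open whether the players must keep updating at a constant rate. They could stop at a Nash equilibrium, but finding one is PPAD-hard even for two players (Chen et al., 2009). A correlated equilibrium is easy to find, but independent players can realize it only by alternating among several profiles, and regret builds up while any one profile is held. We therefore ask:

*How often must the players change their strategies to keep their regrets small at all times?*

**Table 1:** Regret and updates under delay $D$, omitting factors polynomial in $\log T$ and in the numbers of players and actions. The regret bounds are required at every round up to $T$.

| References | Games | Updates for regret $D+1$ | Regret with $K$ updates |
|---|---|---|---|
| Zhuang et al. (2026) | two-player zero-sum | $T/(D+1)$ | $D+1+T/K$ |
| Soleymani and Piliouras (2026), run in blocks | finite | $T/(D+1)$ | $D+1+T/K$ |
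| **This work** (Theorem 2) | two-player, polymatrix | polylogarithmic | $D+1$ for $K\ge\mathrm{polylog}\,T$ |
| **This work** (Theorem 2) | finite | $(T/(D+1))^{1/3}$ | $D+1+T/K^3$ |
| **Lower bound** (Theorem 7), if $\mathsf{PPAD}\not\subseteq\mathsf{FP}$ | finite, three players | $(T/(D+1))^{1/3}$ | $T/K^3$ |
| **Upper and lower bounds** (Theorem 10) | smooth convex | $(T/(D+1))^{1/2}$ | $D+1+T/K^2$ |

### Contributions of This Paper

We first construct an efficient dynamic whose swap regret is independent of $T$ and which makes $\widetilde O((T/(D+1))^{1/3})$ updates. It computes a correlated equilibrium with a *margin* $\rho$, meaning that each deviation loses, in expectation, a $\rho$ fraction of its absolute effect. The accumulated slack lets the holding times grow by a factor of $1+\rho$ per cycle. We show that margin $\rho$ is attainable with error $O(\rho^3)$ in general, and with arbitrarily small error in polymatrix games.

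We then prove a matching lower bound. Any three-player play with $K$ updates and regret below $T/K^3$, up to a polynomial in the number of actions, reveals a solution of a PPAD-complete problem. The number of updates thus separates two players from three, although computing a Nash equilibrium is hard in both cases and computing a correlated equilibrium is easy in both.

Finally, we treat smooth convex games, the setting that motivated Zhuang et al. (2026) to save updates. There the exponent is $1/2$, and no complexity assumption is needed.

Our upper bounds identify what is possible in polynomial time and are not meant as practical algorithms. Their dependence on the number of actions is polynomial rather than logarithmic, and the players coordinate through small perturbations of their strategies, which requires exact feedback. Appendix A discusses the earlier ideas on which the proofs build.

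## 2 PRELIMINARIES

This section defines the learning problem and recalls the problem used in the hardness proof.

**Notation** Let $[n]=\{1,\dots,n\}$, let $\Delta_m$ be the probability simplex in $\mathbb R^m$, and let $e_a$ be the $a$-th unit vector. Inequalities between vectors are coordinatewise, and $\mathrm{poly}(\cdot)$ denotes a universal polynomial.

### 2.1 General-Sum Games under Delayed Feedback

There are $n\ge2$ players with $m\ge2$ actions each and payoffs in $[-1,1]$. For a profile $x\in\mathcal X=(\Delta_m)^n$, let $u_i(x)\in[-1,1]^m$ list the expected payoffs of the actions of player $i$. This vector is affine in each $x_j$ and independent of $x_i$. The game is *polymatrix* if every $u_i$ is affine in $x$, which is always true for $n=2$.

In round $t$, player $i$ chooses $x_i^t$ and then observes $u_i(x^{t-D})$ if $t>D$. Each player knows $n$, $m$, $D$ and its own index. We say that *strategies are observed* if the players also see $x^{t-D}$.

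Draw an edge $j\to i$ if $u_i$ depends on $x_j$. The game is *connected* if this graph is strongly connected. All games outside a set of measure zero are connected.

### 2.2 Regret and the Number of Updates

The external regret of player $i$ is $\mathsf{Reg}_i^T=\max_a\sum_{t\le T}\langle e_a-x_i^t,u_i(x^t)\rangle$. For $k=(i,a,b)$, define
$$r_k(x)=x_i(a)\,\langle e_b-e_a,u_i(x)\rangle\in[-2,2].$$
We collect the $d=nm(m-1)$ entries with $a\ne b$ in a vector $r(x)$, and put $S^T=\sum_{t\le T}r(x^t)$. The swap regret is $\mathsf{SwapReg}_i^T=\sum_a\max_b\sum_{t\le T}r_{(i,a,b)}(x^t)$, so
$$\mathsf{Reg}_i^T\le\mathsf{SwapReg}_i^T\le m\max\{0,\max_kS^T_k\}.\tag{1}$$
The *number of updates* is $K_T=1+\#\{2\le t\le T:x^t\neq x^{t-1}\}$.

We call a dynamic *efficient* if its first $T$ profiles can be generated in time polynomial in $T$ and the size of the rational payoff tables.

### 2.3 Pure-Circuit

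An instance of PURE-CIRCUIT consists of nodes and gates, and each node is the output of exactly one gate. A solution assigns to each node a value in $\{0,1,\bot\}$ subject to the following rules.

- NOR, with inputs $u,v$ and output $w$: if both inputs are $0$, then $w$ is $1$. If some input is $1$, then $w$ is $0$.
- PURIFY, with input $u$ and outputs $v,w$: some output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, then both outputs equal it.

**Theorem 1** (Deligkas et al., 2022, Theorem 2.1). *Finding a solution of PURE-CIRCUIT is PPAD-complete.*

## 3 REGRET UPPER BOUNDS

This section presents the dynamic for finite games and bounds its regret and its number of updates.

### 3.1 Proposed Learning Dynamic

A finitely supported distribution $\mu$ on $\mathcal X$ is a *$(\rho,\varepsilon)$-equilibrium* if
$$\mathbb E_{p\sim\mu}\big[r_k(p)+\rho|r_k(p)|\big]\le\varepsilon\quad\text{for all }k.\tag{2}$$
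For $\varepsilon=0$, this notion ranges from correlated equilibria at $\rho=0$ to mixtures of Nash equilibria at $\rho=1$.

Let $\bar\rho=1/(8d^2)$. Epoch $s$ has nominal length $T_s=8^s$ and tolerance $\zeta_s=16^{-s}$. The margins and the error function are
$$\rho_s=2^{-s}/s,\quad\varepsilon(\rho)=64d^4\rho^3\ \text{ in general};\qquad\rho_s=\bar\rho,\quad\varepsilon(\rho)=0\ \text{ for polymatrix games}.$$

*Planning step $s$ near $p$* is a sequence of rounds whose profiles lie in $(1-\zeta_s)p+\zeta_s\mathcal X$. At its end, all players know the same $(\rho_{s+1},\varepsilon(\rho_{s+1})+\zeta_{s+1})$-equilibrium $\mu_{s+1}$, supported on at most $d+1$ profiles. Section 3.3 implements this step and fixes the first epoch $s_0=O(\log d)$.

Algorithm 1 is stated for $D=0$. The measure $\nu$ records fractions of rounds that were scheduled but not yet played.

> **Algorithm 1** Learning dynamic with few updates
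>
> Run planning step $s_0-1$ near the uniform profile, and set $\nu=0$. For $s=s_0,s_0+1,\dots$:
>
> 1. **Cycle.** Let $\tau_0=0$ and $\tau_c=\min\{T_s,\ \tau_{c-1}+1+\lfloor\rho_s\tau_{c-1}\rfloor\}$. In cycle $c=1,2,\dots$, play each $p\in\operatorname{supp}\mu_s$ in turn for $\lfloor\mu_s(p)\tau_c\rfloor-\lfloor\mu_s(p)\tau_{c-1}\rfloor$ consecutive rounds. Stop after the cycle with $\tau_c=T_s$, and add the fractional part of $\mu_s(p)T_s$ to $\nu(p)$.
> 2. **Plan.** Run planning step $s$ near the first profile $p^*$ maximizing $\mu_s$. In this step, also compute a common $\widetilde r(p)$ with $\|\widetilde r(p)-r(p)\|_\infty\le\zeta_s$ for each $p\in\operatorname{supp}\nu$.
> 3. **Repay.** By Carathéodory's theorem, find $\nu'\ge0$ on at most $d+1$ profiles of $\operatorname{supp}\nu$, with the same mass as $\nu$ and with $\sum_p\nu'(p)\widetilde r(p)=\sum_p\nu(p)\widetilde r(p)$. Play each $p$ for $\lfloor\nu'(p)\rfloor$ rounds. Reset $\nu(p)$ to the fractional part of $\nu'(p)$, rounded down to a multiple of $\zeta_s$.

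For general $D$, we use the blocking idea of Zhuang et al. (2026). Each round of Algorithm 1 is repeated for a block of $L\ge D+1$ rounds, so its feedback arrives before the block ends.

### 3.2 Regret and Update Upper Bounds

**Theorem 2.** *Let $L\ge D+1$ and $\delta\in(0,1)$. In every connected game, Algorithm 1 is efficient and, with probability at least $1-\delta$, satisfies for all $i$ and all $T\ge2$*
$$\mathsf{SwapReg}_i^T\le L\cdot\mathrm{poly}(n,m),\qquad K_T=O\big(nm^2(T/L)^{1/3}\log^2T\big)+\mathrm{poly}(n,m,\log T).$$
*In polymatrix games, the same regret bound holds with $K_T\le\mathrm{poly}(n,m,\log T)$. If strategies are observed, these bounds hold deterministically and without connectivity.*

The choice $L=D+1$ gives the optimal dependence on the delay. Given a budget of $K$ updates, the choice $L\approx D+1+T/K^3$ gives the trade-off in Table 1. For $n=2$, connectivity can always be dropped (Appendix B.2).

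### 3.3 Proof of Theorem 2

We first describe planning as an *oracle algorithm*. This is a deterministic algorithm that may request all vectors $u_i(x)$, at a rational profile $x$, to any number of bits. The length of each answer counts toward its running time. The main step is the following lemma.

**Lemma 3.** *Let $\rho\in(0,\bar\rho]$, $\zeta\in(0,1)$ and $w\in\Delta_d$ be rational, with all entries of $w$ positive. In time polynomial in the input length, an oracle algorithm finds a profile $x$ with*
$$\sum_kw_k\big(r_k(x)+\rho|r_k(x)|\big)\le\varepsilon(\rho)+\zeta.$$

*Proof.* Let $\pi_i(w)$ be the stationary distribution of the Markov chain on $[m]$ with rates $w_{iab}$, so that
$$\sum_{a\ne b}\pi_i(w)(a)\,w_{iab}(e_b-e_a)=0.\tag{3}$$
Put $\bar x_i=\pi_i(w)$. For $\theta\in\mathbb R^d$, define
$$x_i(\theta)=\bar x_i+\frac{\mathrm d}{\mathrm d\alpha}\,\pi_i\big((w_k(1+\alpha\theta_k))_k\big)\Big|_{\alpha=0}.$$
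This is an affine function of the block $\theta_i$ of player $i$. Differentiating (3) gives
$$\sum_{a\ne b}x_i(\theta)(a)\,w_{iab}(e_b-e_a)=-\sum_{a\ne b}\theta_{iab}\,\bar x_i(a)\,w_{iab}(e_b-e_a).\tag{4}$$
Since the entries of $x_i(\theta)$ sum to one, (3) and (4) let us compute this affine function by solving linear systems.

By the Markov chain tree theorem (Anantharam and Tsoucas, 1989), $\pi_i(w)(a)=P_a/\sum_bP_b$, where each $P_a$ is a sum of products of $m-1$ distinct rates. The logarithmic derivative of each product in $\alpha$ at zero is at most $\sqrt m\|\theta_i\|_2$ in absolute value. Hence
$$|x_i(\theta)(a)-\bar x_i(a)|\le2\sqrt m\,\|\theta_i\|_2\,\bar x_i(a).$$
Let $\sigma=2d\rho\le1/(4d)$. For $\|\theta\|_2\le\sigma$, it follows that $x(\theta)\in\mathcal X$ and
$$x(\theta)\le2\bar x,\qquad\sum_j\|x_j(\theta)-\bar x_j\|_1\le2\sqrt{mn}\,\sigma\le2\sqrt d\,\sigma.\tag{5}$$

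Define $G_{iab}(\theta)=w_{iab}\,\bar x_i(a)\langle e_b-e_a,u_i(x(\theta))\rangle$. By (4), $\langle w,r(x(\theta))\rangle=-\langle\theta,G(\theta)\rangle$. By (5), $w_k|r_k(x(\theta))|\le2|G_k(\theta)|$. Therefore
$$\sum_kw_k\big(r_k(x(\theta))+\rho|r_k(x(\theta))|\big)\le\sigma\|G(\theta)\|_2-\langle\theta,G(\theta)\rangle.\tag{6}$$

Let $\bar G$ be the linearization of $G$ at $0$. In a polymatrix game, $\bar G=G$. In general, each entry of $u_i$ is multiaffine and bounded by one on pure profiles. Its second derivative along a direction $(\xi_j)_j$ is thus at most $(\sum_j\|\xi_j\|_1)^2$ in absolute value. By (5), $\|G(\theta)-\bar G(\theta)\|_2\le4d\sigma^2$ on the ball $\|\theta\|_2\le\sigma$. The right-hand side of (6) is $2\sigma$-Lipschitz in $G(\theta)$, so replacing $G$ by $\bar G$ changes it by at most $8d\sigma^3=64d^4\rho^3$.

The map $G$ is affine along each coordinate axis, because only one player moves along it. Hence $d+1$ queries, at $x(0)$ and the profiles $x(\sigma e_k)$, yield a rational map $g+J\theta$ within $\zeta/2$ of $\bar G$ on the ball. As $2\sigma\le1$, it remains to find $\theta$ in the ball with
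$$\sigma\|g+J\theta\|_2-\langle\theta,g+J\theta\rangle\le\zeta/2.\tag{7}$$

For $\lambda>0$ outside the spectrum of $J$, let $\theta(\lambda)=(\lambda I-J)^{-1}g$ and $\phi(\lambda)=\|\theta(\lambda)\|_2^2$. Then $g+J\theta(\lambda)=\lambda\theta(\lambda)$. If $\phi(\lambda)<\sigma^2$, the left-hand side of (7) equals $\lambda\sqrt\phi\,(\sigma-\sqrt\phi)\le\lambda(\sigma^2-\phi)$. It therefore suffices to have
$$0<\lambda\big(\sigma^2-\phi(\lambda)\big)<\zeta/2.\tag{8}$$
The rational function $\phi$ tends to zero at infinity. Let $(\lambda^*,\infty)$, with $\lambda^*\ge0$, be the largest interval on which it is finite and less than $\sigma^2$. Then $\lambda^*$ is not a pole, and either $\lambda^*=0$ or $\phi(\lambda^*)=\sigma^2$. In both cases, (8) holds just to the right of $\lambda^*$.

The admissible values of $\lambda$ thus form a nonempty open set defined by univariate polynomial inequalities of polynomial size. Real root isolation finds a rational point of such a set in polynomial time (Basu et al., 2006, Chapter 10). □

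The next lemma turns Lemma 3 into an equilibrium by the ellipsoid-against-hope method of Papadimitriou and Roughgarden (2008). The one after it lets the players run an oracle algorithm while hardly moving. Both are proved in Appendix B.

**Lemma 4.** *For rational $\rho\in(0,\bar\rho]$ and $\zeta\in(0,1)$, an oracle algorithm computes a $(\rho,\varepsilon(\rho)+\zeta)$-equilibrium supported on at most $d+1$ profiles, in time polynomial in $d$ and the bit lengths of $\rho$ and $\zeta$.*

**Lemma 5.** *Let $D=0$, and let $p\in\mathcal X$ and $h\in(0,1)$ be rational and known to all players. In a connected game, the players can simulate an oracle algorithm with running time $P$ in at most $2nP+1$ rounds, using only profiles in $(1-h)p+h\mathcal X$. With probability at least $1-\delta'$, they all obtain the same valid output. The overhead is polynomial in $n$, $m$, $\log(1/\delta')$ and the bit lengths involved. If strategies are observed, neither connectivity nor randomness is needed.*

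Consequently, planning step $s$ takes at most $W_s=(ds)^{c_0}$ rounds for a universal constant $c_0$. We give it failure probability $2^{-s}\delta$. Let $s_0\ge2$ be the least integer such that
$$\rho_s\le\bar\rho\quad\text{and}\quad(d+1)W_s\le\rho_sT_s\qquad\text{for all }s\ge s_0.\tag{9}$$
Then $s_0=O(\log d)$. Write $\varepsilon_s=\varepsilon(\rho_s)+\zeta_s$.

**Lemma 6.** *The sum of $r_k$ over any initial segment of the cycles of epoch $s$ is at most $T_s\varepsilon_s+2(d+1)$.*

*Proof.* Suppose the segment ends in cycle $c$ and contains $n_p$ plays of $p$. Then
$$\mu_s(p)\tau_{c-1}-1\le n_p\le\mu_s(p)\tau_c\le(1+\rho_s)\mu_s(p)\tau_{c-1}+1.$$
Hence $n_pr_k(p)\le\tau_{c-1}\mu_s(p)\big(r_k(p)+\rho_s|r_k(p)|\big)+2$. Summing over $p$ and using (2) proves the claim. □

*Proof of Theorem 2.* First let $D=0$ and $L=1$, and condition on the success of all planning steps. Fix $k$, and track the quantity
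$$Z=S_k^t+\sum_p\nu(p)r_k(p).$$
Let $Z_s$ be its value at the start of epoch $s$, so that $Z_{s_0}\le2W_{s_0-1}=\mathrm{poly}(d)$. The mass of $\nu$ is at most $d+1$ at the start of an epoch and at most $2(d+1)$ at all times. The three steps affect $Z$ as follows.

- Step 1 changes $Z$ by exactly $T_s\mathbb E_{\mu_s}[r_k]$.
- In step 2, we use $|r_k(x)-r_k(x')|\le2\sum_j\|x_j-x_j'\|_1$. Any initial segment of this step adds at most $W_s(|r_k(p^*)|+4n\zeta_s)$. By (9) and $\mu_s(p^*)\ge1/(d+1)$, this is at most $\rho_sT_s\mathbb E_{\mu_s}|r_k|+4nT_s\zeta_s$.
- In step 3, replacing $\nu$ by $\nu'$ adds at most $4(d+1)\zeta_s$. Playing $p$ while decreasing its weight by one leaves $Z$ unchanged. The final rounding adds at most $2(d+1)\zeta_s$.

By (2), throughout steps 2 and 3 we therefore have $Z\le Z_s+E_s$, where
$$E_s=T_s\varepsilon_s+4nT_s\zeta_s+6(d+1)\zeta_s\le64d^4s^{-3}+O(d\,2^{-s}).$$
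In particular, $Z_{s+1}\le Z_s+E_s$. Together with Lemma 6 for step 1, this gives $S_k^t\le Z_s+E_s+4(d+1)$ throughout epoch $s$. Since $\sum_sE_s=O(d^4)$, we obtain $S_k^t\le\mathrm{poly}(d)$ for all $t$. The regret bound follows from (1).

We next count updates. We have $\tau_1=1$ and $\tau_c\ge\min\{T_s,(1+\rho_s)\tau_{c-1}\}$. Thus epoch $s$ has $O(s/\rho_s)$ cycles and $O(ds/\rho_s)+W_s$ updates, which is $\mathrm{poly}(d)$ for $s=s_0$. Epoch $s$ lasts at least $T_s-(d+1)\ge T_s/2$ rounds, so an epoch $s>s_0$ begins by round $T$ only if $8^s\le16T$. Summing over these epochs gives both bounds on $K_T$.

With blocks of length $L$, the vector $S^t$ is $L$ times a convex combination of two consecutive vectors of the unblocked run. The number of updates is that of its first $\lceil T/L\rceil$ rounds. This completes the proof. □

### 3.4 Adversarial Robustness

The usual safeguard makes the dynamic robust. Let $R$ be the regret bound of Theorem 2. Each player monitors its external regret on the rounds whose feedback has arrived. If this exceeds $R$, or if a planning step fails to return a distribution of the prescribed form within its time bound, the player switches permanently to $D+1$ interleaved copies of anytime Hedge (Weinberger and Ordentlich, 2002).

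On the event of Theorem 2, no switch occurs in self-play. Against arbitrary opponents, the regret up to the switch is at most $R+2(D+1)$. The total external regret is therefore $O(R+D+1+\sqrt{(D+1)T\log m})$.

## 4 REGRET LOWER BOUNDS

This section shows that the term $T/K^3$ cannot be improved. The term $D$ is unavoidable because nothing is observed in the first $D$ rounds (Zhuang et al., 2026, Theorem 8).

**Theorem 7.** *There is a universal constant $c>0$ with the following property. Given a PURE-CIRCUIT instance and an integer $K\ge1$, one can construct in polynomial time a connected three-player game whose number of actions $m$ is linear in the number of nodes and independent of $K$. For every $T$, any sequence $x^1,\dots,x^T$ with*
$$K_T\le K\qquad\text{and}\qquad\max_{t\le T}\sum_{i=1}^3\mathsf{Reg}_i^t\le\frac{c\,T}{m^2K^3}$$
*contains a profile from which a solution of the instance can be read in polynomial time.*

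*Consequently, fix $D$ and constants $C,\alpha,\beta\ge0$ with $\alpha+3\beta<1$. Unless $\mathsf{PPAD}\subseteq\mathsf{FP}$, no efficient deterministic dynamic guarantees $\mathsf{Reg}_i^T\le m^CT^\alpha$ and $K_T\le m^CT^\beta$ for all $i$ and $T$ in all connected three-player games. A randomized dynamic that does so with probability $1/2$ would solve every PPAD problem in randomized polynomial time.*

The theorem concerns arbitrary sequences, so it also covers players who know the game and coordinate freely.

We use games of the following form. Player $j\in\{1,2,3\}$, with indices taken modulo $3$, has actions $\pm e_1,\dots,\pm e_{m/2}$. The mean $y_j$ of its mixed strategy satisfies $\|y_j\|_1\le1$. Its payoff is $-\langle y_j,F_j(y)\rangle/H$, where $F_j$ depends only on the other two means and $H>0$ is a normalizing constant. With the norm $\|F\|=\sum_j\|F_j\|_\infty$, we have
$$H\sum_j\mathsf{Reg}_j^t=\sum_{s\le t}\langle y^s,F(y^s)\rangle+\Big\|\sum_{s\le t}F(y^s)\Big\|.\tag{10}$$
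The next lemma says that if the players cannot accumulate much slack, then infrequent updates force them near a zero of $F$.

**Lemma 8.** *Let $\omega\ge0$, and suppose that $\langle y,F(y)\rangle\ge-\omega-\|F(y)\|/(4K)$ for all feasible $y$. If $K_T\le K$ and $\sum_j\mathsf{Reg}_j^t\le R$ for all $t\le T$, then*
$$\min_{t\le T}\|F(y^t)\|\le4K(HR/T+\omega).$$

*Proof.* Let $V=\sum_{t\le T}\|F(y^t)\|$ and $M=\max_{t\le T}\|\sum_{s\le t}F(y^s)\|$. By (10), $M\le HR+\omega T+V/(4K)$. An interval of constant play contributes to $V$ the norm of a difference of two partial sums, so $V\le2KM$. Combining the two inequalities gives $V\le4K(HR+\omega T)$. □

We now need a quadratic map whose zeros are hard to find and whose quadratic part creates no slack. Let $\Lambda=10^7$.

**Lemma 9.** *From a PURE-CIRCUIT instance, one can construct in polynomial time a map $f(z)=B(z,z)+z-b$ on $\mathbb R^{2N}$, where $N$ is at most twice the number of nodes, $b=(\mathbf 1,\mathbf 0)$, and $B$ is symmetric and bilinear, such that:*

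1. *$\langle z,B(z,z)\rangle=0$ and $\|B(z,z')\|_\infty\le\Lambda\|z\|_\infty\|z'\|_\infty$ for all $z,z'$;*
2. *any $z$ with $\|f(z)\|_\infty\le10^{-10}$ yields a solution of the instance.*

*Proof.* Add a node $v'$ for each output $v$ of a PURIFY gate, and let $N$ be the resulting number of nodes. We assign a linear form $\ell_k$ on $\mathbb R^N$ to each node $k$. For a NOR gate, let $\ell_w(p)=10^5(p(u)+p(v))$. For a PURIFY gate, let
$$\ell_{v'}(p)=10^4p(u),\quad\ell_v(p)=10^5p(v'),\qquad\ell_{w'}(p)=10^7p(u),\quad\ell_w(p)=10^5p(w').$$
For $z=(p,q)$, the two coordinates of $f(z)$ belonging to node $k$ are
$$p(k)-\ell_k(p)\,q(k)-1\qquad\text{and}\qquad q(k)+\ell_k(p)\,p(k).$$
Property 1 is immediate, with $B$ the symmetrization of the quadratic part.

Suppose $\|f(z)\|_\infty\le10^{-10}$. The first coordinate plus $\ell_k(p)$ times the second equals $(1+\ell_k(p)^2)p(k)-1$. Since $(1+|\ell|)/(1+\ell^2)\le2$, we get
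$$\Big|p(k)-\frac1{1+\ell_k(p)^2}\Big|\le10^{-9}.$$
In particular, $p(k)\ge-10^{-9}$. Give node $k$ the value $0$ if $p(k)\le10^{-8}$, the value $1$ if $p(k)\ge1/3$, and $\bot$ otherwise. Then:

- if $|\ell_k(p)|\le1$, node $k$ has value $1$;
- if $|\ell_k(p)|\ge10^3$, then $|p(k)|\le10^{-5}$;
- if $|\ell_k(p)|\ge10^5/4$, node $k$ has value $0$.

Consider a NOR gate. If both inputs are $0$, then $|\ell_w(p)|\le1$. If one input is $1$, then $\ell_w(p)\ge10^5/4$. The gate is thus satisfied.

Consider a PURIFY gate. If $p(u)\le10^{-4}$, then $p(v')\ge1/3$, so $v$ has value $0$. If $p(u)\ge10^{-1}$, then $|p(v')|\le10^{-5}$, so $v$ has value $1$. Likewise, $w$ has value $0$ if $p(u)\le10^{-7}$, and value $1$ if $p(u)\ge10^{-4}$. The intervals $(10^{-4},10^{-1})$ and $(10^{-7},10^{-4})$ are disjoint and lie in $(10^{-8},1/3)$. Hence this gate is also satisfied. □

*Proof of Theorem 7.* Let $\kappa=10^{-10}/(3\Lambda)$ and $\eta=\kappa/(8KN)$. We shrink $f$ to scale $\eta$ and give each player a copy of its argument. Write $y_j=(z_j,v_j)\in\mathbb R^{2N}\times\mathbb R^{2N}$, so that $m=8N$, and define $F_j=(P_j,Q_j)$ by
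$$P_j=B(z_{j+1},z_{j+2})+\eta z_{j+1}-\eta^2b+v_{j+1}-v_{j+2},\qquad Q_j=z_{j+1}-z_{j+2}.$$
Each $F_j$ is affine in each opponent's mean and depends on both. Since $\|F_j\|_\infty\le2\Lambda$, the choice $H=2\Lambda$ defines a connected finite game with payoffs in $[-1,1]$.

We first verify the hypothesis of Lemma 8. The trilinear form $\sum_j\langle z_j,B(z_{j+1},z_{j+2})\rangle$ is symmetric and vanishes on the diagonal, so it vanishes identically. Reindexing shows that
$$\sum_j\langle z_j,v_{j+1}-v_{j+2}\rangle+\sum_j\langle v_j,Q_j\rangle=0.\tag{11}$$
Using $z_{j+1}=z_j-Q_{j+2}$ and $\|z_j\|_1\le1$, we obtain
$$\langle y,F(y)\rangle=\sum_j\Big(\eta\|z_j\|_2^2-\eta^2\langle z_j,b\rangle-\eta\langle z_j,Q_{j+2}\rangle\Big)\ge-N\eta^3-\eta\|F(y)\|.$$
Here the first two terms of each summand are at least $-N\eta^3/4$, by completing the square.

As $\eta\le1/(4K)$, Lemma 8 applies with $\omega=N\eta^3$. Take $c=\kappa^3/(16\Lambda)$. Then some played $y$ satisfies
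$$\|F(y)\|\le\frac{8\Lambda c}{m^2K^2}+4KN\eta^3=\kappa\eta^2.$$

We next decode this profile. The differences $z_j-z_1$ have $\ell_\infty$-norm at most $\|F(y)\|$, and the variables $v_j$ cancel in $\sum_jP_j$. Therefore
$$\Big\|\frac13\sum_jP_j-\eta^2f(z_1/\eta)\Big\|_\infty\le(2\Lambda+1)\|F(y)\|.$$
It follows that $\|f(z_1/\eta)\|_\infty\le3\Lambda\kappa=10^{-10}$. By Lemma 9, the point $z_1/\eta$ yields a solution.

For the last assertion, take $T=m^{C'}$ and $K=\lceil m^CT^\beta\rceil$. Since $\alpha+3\beta<1$, a sufficiently large constant $C'$ gives $3m^CT^\alpha\le cT/(m^2K^3)$. Simulating the dynamic for $T$ rounds and testing every profile then solves the instance in polynomial time. Theorem 1 completes the proof. □

## 5 EXTENSION TO CONVEX GAMES

The cubic error in Lemma 3 relies on bounded second derivatives of the utility vectors. This section shows that the exponent changes when only first derivatives are controlled.

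In a *smooth convex game* (Farina et al., 2022), the payoff of player $i$ is concave in $x_i\in\Delta_m$. The feedback $u_i(x)\in[-1,1]^m$ is its gradient in $x_i$, and
$$\|u_i(x)-u_i(x')\|_\infty\le\sum_j\|x_j-x'_j\|_1.$$
By concavity, $\mathsf{Reg}_i^T$ bounds the regret in payoffs. The two are equal in the games of our lower bound.

**Theorem 10.** *(a) Suppose that strategies are observed, and let $L\ge D+1$. There is a deterministic dynamic that, in every smooth convex game and for all $i$ and $T\ge2$, satisfies*
$$\mathsf{Reg}_i^T\le L\cdot\mathrm{poly}(n,m,\log T),\qquad K_T=O\big(nm^2\sqrt{T/L}\,\log T\big)+\mathrm{poly}(n,m,\log T).$$

*(b) There is a universal constant $c>0$ such that the following holds for all $T$ and $K\ge2$. For any randomized dynamic, even with pooled feedback and unlimited computation, there is a three-player smooth convex game with $m=O(\log K)$ in which, with probability at least $1/3$,*
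$$K_T>K\qquad\text{or}\qquad\max_{t\le T}\sum_i\mathsf{Reg}_i^t>\frac{c\,T}{K^2\log K}.$$

The proof is in Appendix B.3.

## 6 CONCLUSION

We determined how the optimal regret in games depends jointly on the delay and the number of updates. For regret $\widetilde O(D+1)$, the number of updates is polylogarithmic in two-player games, of order $(T/(D+1))^{1/3}$ for efficient dynamics in multiplayer finite games, and of order $(T/(D+1))^{1/2}$ in smooth convex games.

Two questions remain. The first is whether a dynamic without signaling can attain these exponents. The second is the optimal trade-off when the bounds may depend only polylogarithmically on the number of actions.

## A ADDITIONAL RELATED WORK

Limits on switching have been studied in adversarial online learning (Altschuler and Talwar, 2018) and in self-play reinforcement learning (Qiao and Wang, 2024), where the regret grows polynomially in $T$. Esposito et al. (2026) extend fast learning in games to arbitrary delays.

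Earlier computational lower bounds for no-regret learning show that equilibria with few product components are hard to find (Foster et al., 2023; Anagnostides et al., 2024a,b). In finite games, that approach cannot go beyond $\mathrm{poly}(n,m)$ components, because such equilibria are efficiently computable (Papadimitriou and Roughgarden, 2008). Theorem 7 passes this limit by using the regret guarantee at intermediate rounds. For the same reason, it has no analogue for regret at a single known horizon.

The work closest to Lemmas 3 and 4 is that of Anagnostides et al. (2025). They add an extragradient step to the ellipsoid method and find either an $\epsilon$-solution of a variational inequality or a distribution with aggregate slack $\Omega(\epsilon^2)$. See also Anagnostides et al. (2022b). Our step for convex games is of this type. For finite games, we solve a linearized problem instead, in the spirit of Monteiro and Svaiter (2012), by the one-parameter search familiar from trust-region methods (Moré and Sorensen, 1983).

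Communication through strategies appears in Hart and Mansour (2010) and Daskalakis et al. (2011), and the broadcast in Lemma 5 resembles the beep waves of Ghaffari and Haeupler (2013). The energy-preserving gate in Lemma 9 was suggested by the rotor gate of Tao (2016).

## B OMITTED PROOFS

### B.1 Proof of Lemma 4

We use the central-cut ellipsoid method with rounding (Grötschel et al., 1988, Theorem 3.2.1), started from the ball of radius $2d$ about the origin. After $\mathrm{poly}(d,\log(1/v))$ cuts, it gives an ellipsoid of volume less than $v$ that contains every point of the ball satisfying all cuts. Its centers have bit length $\mathrm{poly}(d,\log(1/v))$.

Let $\zeta'=\zeta/4$ and $v=(\zeta'/(6d))^d$, and put $\psi_k=r_k+\rho|r_k|$. If the center $w$ lies outside the box $(0,2)^d$, use a coordinate cut that keeps the box. Otherwise, apply Lemma 3 to $w/\|w\|_1$ with tolerance $\zeta'$, obtaining a profile $x$. Compute $\widetilde\psi$ with $\|\widetilde\psi-\psi(x)\|_\infty\le\zeta'$, and record
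$$g_x=\widetilde\psi-(\varepsilon(\rho)+2\zeta')\mathbf 1.$$
Then $\langle w,g_x\rangle\le0$, and $\|g_x\|_\infty\le6$ because $\varepsilon(\rho)\le1$. If $g_x=0$, return the point mass at $x$. Otherwise, keep the half-space $\{w':\langle w',g_x\rangle\ge\langle w,g_x\rangle\}$.

We claim that some convex combination of the recorded vectors is at most $\zeta'\mathbf 1$. If not, the minimax theorem gives $w^*\in\Delta_d$ with $\langle w^*,g_x\rangle>\zeta'$ for all of them. The cube $w^*+(0,\zeta'/(6d))^d$ then lies in the box and satisfies every cut. Its volume is $v$, which is a contradiction.

A basic feasible solution of the corresponding linear program is a distribution $\mu$ on at most $d+1$ recorded profiles. It satisfies $\mathbb E_\mu[\psi]\le(\varepsilon(\rho)+4\zeta')\mathbf 1$, as required. □

### B.2 Proof of Lemma 5

Every player runs a copy of the oracle algorithm. To answer a query $x$, the players play $p+\alpha(x-p)$ for $\alpha=h/n,2h/n,\dots,h$. Along this line, $u_i$ is a polynomial in $\alpha$ of degree at most $n-1$, so player $i$ recovers $u_i(x)$ by interpolation. The players round their answers and broadcast them in turn, which keeps all copies identical. It remains to broadcast one bit in at most $n-1$ rounds.

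If strategies are observed, the sender $j$ plays $(1-h)p_j+he_1$ or $(1-h)p_j+he_2$.

Otherwise, each player $j$ initially draws two independent private strategies $q_j^0,q_j^1$ of the form $(1-h)p_j+h\xi$. The first $m-1$ entries of $\xi\in\Delta_m$ are independent and uniform on $\{1,\dots,M\}/(mM)$, where $M=\lceil n^22^n/\delta'\rceil$. For $A\subseteq[n]$, let $q^A$ be the profile in which the players of $A$ use $q_j^1$ and the others use $q_j^0$. One initial round at $q^\emptyset$ gives each player a baseline $u_i(q^\emptyset)$.

Suppose $A$ contains some $j$ with $j\to i$. Then some entry of $u_i(q^A)-u_i(q^\emptyset)$ is a nonzero polynomial of degree less than $n$ in the draws, as is seen by setting $q_l^1=q_l^0$ for all $l\ne j$. By the Schwartz–Zippel lemma and a union bound over the pairs $(i,A)$, all these differences are nonzero with probability at least $1-\delta'$.

To send a bit, start with $A=\{\text{sender}\}$ if the bit is one, and with $A=\emptyset$ otherwise. For $n-1$ rounds, play $q^A$, and let every player whose feedback differs from its baseline join $A$. By strong connectivity, the final set is $[n]$ if the bit is one. It is empty otherwise. □

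For two players, connectivity can be tested after the baseline round. Player 1 signals, player 2 replies if it noticed the signal, and player 1 replies if it noticed that reply. On the event above, each player receives a reply exactly when the game is connected. If it is not, one player has a constant utility vector. Best responses to the latest feedback, with fixed tie-breaking, then reach a pure Nash equilibrium in two rounds.

### B.3 Proof of Theorem 10

*(a)* In the proof of Lemma 3, replace $\bar G$ by the constant map $G(0)$. Smoothness and (5) give $\|G(\theta)-G(0)\|_2\le4\sqrt d\,\sigma$. Hence Lemmas 3 and 4 hold with $\varepsilon(\rho)=32d^3\rho^2$.

Run Algorithm 1 with $\rho_s=2^{-\lfloor3s/2\rfloor}$, and answer each query by playing the queried profile itself and broadcasting the results. Each planning round adds at most $2$ to $S_k^t$, and $T_s\varepsilon(\rho_s)\le64d^3$. The proof of Theorem 2 therefore applies with $E_s=\mathrm{poly}(d,s)$. Epoch $s$ has $O(ds\,8^{s/2})+W_s$ updates. Summing over $s=s_0$ and the epochs with $8^s\le16\lceil T/L\rceil$ proves the claim.

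*(b)* We use the following theorem of Babichenko (2016), who extended a bound of Hirsch et al. (1989) to randomized algorithms. There are constants $\lambda\ge1$ and $\gamma\in(0,1)$ such that $2^{\Omega(N)}$ queries are needed to find, with probability $2/3$, a point $p$ with $\|g(p)-p\|_\infty\le\gamma$ for every map $g:[0,1]^N\to[0,1]^N$ that is $\lambda$-Lipschitz in $\ell_\infty$. Choose $N=O(\log K)$ so that $3K$ queries do not suffice.

Let $\Pi$ be the projection onto $[0,1]^N$, and let $f(z)$ be $z-g(\Pi z)$ with each entry clipped to $[-1,1]$. The map $f$ is $(\lambda+1)$-Lipschitz. If $z(k)\notin[0,1]$, then the $k$-th entry of $f(z)$ has the sign of $z(k)$. Hence $\langle z,f(z)\rangle\ge-N$. Moreover, $\|f(z)\|_\infty\le\gamma$ implies $\|g(\Pi z)-\Pi z\|_\infty\le\gamma$.

Let $\kappa=\gamma/(\lambda+2)$ and $\eta=\kappa/(24KN)$. Use the game form of Section 4 with $z_j,v_j\in\mathbb R^N$, with $H=\lambda+3$, and with
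$$P_j=\eta f(z_{j+1}/\eta)+v_{j+1}-v_{j+2},\qquad Q_j=z_{j+1}-z_{j+2}.$$
This is a smooth convex game with $m=4N$, and each payoff is linear in the player's own strategy. By (11) and $z_j=z_{j+1}+Q_{j+2}$,
$$\langle y,F(y)\rangle\ge-3N\eta^2-N\eta\|F(y)\|.$$

Suppose that $K_T\le K$ and that the sum of the regrets never exceeds $\kappa^2T/(192HK^2N)$. Since $N\eta\le1/(4K)$, Lemma 8 gives a played $y$ with $\|F(y)\|\le\kappa\eta$. Averaging the $P_j$ as in Section 4 yields
$$\eta\|f(z_1/\eta)\|_\infty\le(\lambda+2)\|F(y)\|\le\gamma\eta.$$
Thus $\Pi(z_1/\eta)$ is a $\gamma$-approximate fixed point of $g$.

The feedback at one profile costs three queries to $g$. We can therefore simulate the dynamic with at most $3K$ queries, stopping if it exceeds $K$ updates, and decode the played profile with the smallest $\|F\|$. If the dynamic met both bounds with probability at least $2/3$ for every $g$, this would contradict the choice of $N$. □
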